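# Iterated RACS: A Sharp Condition Number Bound for Two-Sided Equilibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The REG optimizer of Liu et al. (2025) replaces Muon's matrix sign with Row-and-Column-Scaling (RACS), in order to improve the conditioning of the momentum matrix cheaply. Its justification is van der Sluis's theorem that equilibrating one side of a matrix is nearly optimal. However, the generalized form of REG equilibrates both sides by alternating normalization. We determine what remains of the guarantee. For an invertible $n\times n$ matrix and every $\ell_p$-norm with $p<\infty$, the fully equilibrated matrix has condition number at most $C_n(\kappa^*)^{\lceil 2n/3\rceil/2}$, where $\kappa^*$ is the best condition number under two-sided scaling. This exponent is optimal for every $n\ge2$, so two-sided equilibration is nearly optimal exactly when $n\le3$. For $p=2$, an input with condition number $1+\eta$ has worst-case output condition number $\exp(\Theta(n\eta^2))$, up to constant factors. We also bound the loss after finitely many passes, and show that for most rectangular shapes the limit admits no bound at all.

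## 1 Introduction

Structure-aware optimizers transform the momentum matrix so that a few directions do not dominate the update. Muon (Jordan et al., 2024) does this with the matrix sign, whose output has condition number one. REG (Liu et al., 2025) uses diagonal scaling, which is much cheaper, and appeals to the work of van der Sluis (1969) on equilibration.

Liu et al. also define a generalized optimizer that applies $t$ passes of row and column normalization. Since each normalization is nearly optimal on its own side, one might expect further passes to approach the best two-sided scaling. Yet they report that further passes brought no significant gain and could harm training. This raises a question about the operator itself: **how ill-conditioned can a matrix become when its rows and columns are both equilibrated?**

We answer this question with matching upper and lower exponents. Our contributions are the following:

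- We prove that the sharp two-sided version of van der Sluis's theorem has exponent $\frac12\lceil 2n/3\rceil$ in place of $1$, for every $n\ge2$ and every $1\le p<\infty$ (Theorem 3).
- We show that nearly orthogonal inputs are not protected. For $p=2$, the worst-case output over inputs with condition number at most $1+\eta$ stays bounded exactly when $\eta=O(n^{-1/2})$ (Theorem 4). For instance, a $4096\times4096$ matrix with condition number at most $3$ can be sent to one with condition number above $10^{18}$.
- We determine the logarithm of the worst-case loss after $t$ passes up to a factor of order $\sqrt{\log n}$, once $t\ge\log n$ (Theorem 5). We also show that the loss in the limit is unbounded for $m\times n$ matrices with $m\ge4$ and $n\ge m+2$ (Theorem 6).

## 2 Related Work

**Optimizers** Besides REG, row normalization is used by RMNP (Deng et al., 2026), and alternating row and column normalization is used by SinkGD (Scetbon et al., 2025). Our results concern the normalization map, so they apply to any method that iterates it.

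**Matrix Balancing** Optimal scaling goes back to Bauer (1963), and Qu et al. (2022) compute optimal two-sided scalings by semidefinite programming. Equilibration by the methods of Sinkhorn and Knopp (1967) or Ruiz (2001) is the usual cheap substitute. Takapoui and Javadi (2016) and Qu et al. point out that it is not guaranteed to reduce the condition number.

The closest positive results are for $p=2$. Diamond and Boyd (2017) show that equilibration minimizes a determinantal upper bound on the condition number. Ghadimi et al. (2025) show that each pass decreases the ratio of the arithmetic and geometric means of the squared singular values. Combined with an inequality of Guggenheimer, Edelman and Johnson (1995), these arguments bound the condition number of an equilibrated matrix by $2(\kappa^*)^{n-1}$. We know of no earlier work that improves this exponent or gives a lower bound on it that grows with $n$.

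Other work studies different quantities. Kwok, Lau and Ramachandran (2019) bound the scaling factors under a spectral gap assumption. Altschuler, Weed and Rigollet (2017) and Wang (2026) bound the errors in the row and column sums. Watkins (2006) shows that balancing by diagonal similarity can worsen the conditioning of eigenvalues. Our examples use the familiar exponential growth of inverses of bidiagonal Toeplitz matrices (see Reichel and Trefethen, 1992). The new feature is that equilibration forces this growth.

## 3 Algorithm

### 3.1 Motivation

For a full-rank real matrix $M$, let $\kappa(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$. A *scaling* of $M$ is a matrix $D_1MD_2$ with $D_1,D_2$ positive diagonal. The best conditioning that any RACS operator can reach is
$$\kappa^*(M)=\inf_{D_1,D_2}\kappa(D_1MD_2)\le\kappa(M).$$

For $m\le n$, the default REG operator $\mathrm{normal}(M;2)$ divides each row of $M\in\mathbb R^{m\times n}$ by its Euclidean norm. It has the following classical guarantee.

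**Theorem 1** (van der Sluis, 1969). *If $M$ has rank $m$, then $\kappa(\mathrm{normal}(M;2))\le\sqrt m\,\inf_D\kappa(DM)$.*

A two-sided analogue would bound the condition number of the fully equilibrated matrix by a function of the dimension times $\kappa^*(M)$.

### 3.2 The Iterated Operator

A *pass* divides every row by its $\ell_p$-norm and then every column by its $\ell_p$-norm. We write $\mathrm{reg}_t(M;p)$ for the result of $t$ passes. This is the inner loop of Algorithm 1 of Liu et al. Their subsequent RMS rescaling does not change $\kappa$. For $p=\infty$ the iteration is stationary after one pass, so we assume $1\le p<\infty$.

On the nonnegative matrix $N=(|M_{ij}|^p)$, a pass normalizes the row sums and then the column sums. We use the following known facts (see Idel, 2016, for a survey).

**Theorem 2** (Sinkhorn and Knopp, 1967; Csiszár, 1975).

*(a) If $N$ is square and its positive entries contain a perfect matching, the iteration converges to a doubly stochastic matrix.*

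*(b) If moreover every positive entry lies in such a matching, the limit is a scaling of $N$. This condition holds if $N$ has the same support as a doubly stochastic matrix.*

*(c) If $N\in\mathbb R^{m\times n}$ has a scaling with row sums $n/m$ and column sums $1$, the iteration converges to that scaling.*

Hence $\mathrm{reg}_\infty(M;p)=\lim_t\mathrm{reg}_t(M;p)$ exists for every invertible $M$, and all its rows and columns have unit $\ell_p$-norm.

The limit is also invertible. Once $\sum_{ij}|M_{ij}|^p=n$, each normalization divides the determinant by $(c_1\cdots c_n)^{1/p}$, where $\sum c_j=n$. By the AM–GM inequality, $|\det|$ never decreases from then on.

## 4 Theoretical Conditioning Analysis

Our main result identifies the exact exponent. Put
$$\nu_n=\tfrac12\lceil 2n/3\rceil,$$
so that $\nu_2,\nu_3,\nu_4,\ldots=1,\,1,\,\frac32,\,2,\,2,\,\frac52,\,3,\ldots$. The proofs of Theorems 3–5 are in Appendix A.

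**Theorem 3** (Sharp Two-Sided Bound). *Let $n\ge2$ and $1\le p<\infty$.*

*(a) Every invertible $M\in\mathbb R^{n\times n}$ satisfies*
$$\kappa(\mathrm{reg}_\infty(M;p))\le\big(4n^{10}\kappa^*(M)\big)^{\nu_n}.$$

*(b) There is an absolute constant $c>0$ such that, for every $K\ge1$, some $M\in\mathbb R^{n\times n}$ satisfies*
$$\kappa(M)\le K\qquad\text{and}\qquad\kappa(\mathrm{reg}_\infty(M;p))\ge(cK)^{\nu_n}.$$

Part (a) uses $\kappa^*(M)$, while part (b) uses $\kappa(M)$. The exponent is therefore the same whether we compare equilibration with the best scaling or with doing nothing. For $n\ge4$, it can lose an unbounded factor against both.

The fraction $2/3$ has a local explanation. Sort the rows and columns of the equilibrated matrix by the scale factors that lead back to a matrix with condition number $K$. If these factors are as close together as possible, they can grow by about $\sqrt K$ across one index, but only by about $K$ across three.

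The next result covers inputs whose condition number is close to one.

**Theorem 4** (Nearly Orthogonal Inputs). *For $n\ge2$ and $0<\eta\le1$,*
$$\tfrac16\,e^{n\eta^2/420}\ \le\ \sup_{M\in\mathbb R^{n\times n}:\ \kappa(M)\le1+\eta}\kappa(\mathrm{reg}_\infty(M;2))\ \le\ 2e^{n\eta^2/4}.$$

The upper bound follows from the determinantal argument described in Section 2. The lower bound shows that its exponent has the right order.

An optimizer performs only finitely many passes, so we also ask how quickly the loss can develop.

**Theorem 5** (Finitely Many Passes). *Let $n\ge2$ and $t\ge1$.*

*(a) Every invertible $M\in\mathbb R^{n\times n}$ satisfies*
$$\kappa(\mathrm{reg}_t(M;2))\le n^{3/2}\,\kappa(M)\exp\sqrt{8t\,\log n\,\log\kappa(M)}.$$

*(b) For each $0<\eta\le1$ there is $c_\eta>0$, independent of $n$ and $t$, such that some $M\in\mathbb R^{n\times n}$ with $\kappa(M)\le1+\eta$ satisfies*
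$$\kappa(\mathrm{reg}_t(M;2))\ge\tfrac14\exp\big(c_\eta\min\{\sqrt t,\,n\}\big).$$

Finally, many weight matrices are rectangular. For most such shapes, no analogue of Theorem 3(a) exists.

**Theorem 6** (Rectangular Matrices). *Let $3\le m<n$ satisfy $(n-m)(m-2)\ge m$, and let $1\le p<\infty$. For all $\eta,T>0$ there is $M\in\mathbb R^{m\times n}$ with $\kappa(M)\le1+\eta$ such that $\mathrm{reg}_\infty(M;p)$ exists and has condition number at least $T$.*

*Proof.* We build a nonnegative matrix $P$ with row sums $n/m$ and column sums $1$. Column $2$ has entries $1/(m-2)$ in rows $3,\ldots,m$ and zeros elsewhere. For $3\le j\le m$, column $j$ is the basis vector $e_j$. Each remaining column is $r/(n-m+1)$, where
$$r_1=r_2=\frac nm,\qquad r_i=\frac nm-1-\frac1{m-2}\ge0\quad(i\ge3).$$
The first two rows of $P$ are equal.

Add a small $\epsilon>0$ to $P_{22}$ and $P_{31}$, and subtract it from $P_{21}$ and $P_{32}$. This preserves all row and column sums. Let $A=(P_{ij}^{1/p})$. Its first two rows merge as $\epsilon\to0$, so we can fix $\epsilon$ with $\kappa(A)\ge T$.

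The first $m$ columns of $A$ form a lower triangular matrix with positive diagonal. Scale this diagonal to one. Then multiply row $i$ by $\tau^i$ and column $j\le m$ by $\tau^{-j}$. As $\tau\to0$, the result tends to $[\,I\ \ 0\,]$. So some scaling $M$ of $A$ has $\kappa(M)\le1+\eta$, and Theorem 2(c) gives $\mathrm{reg}_\infty(M;p)=A$. ∎

## 5 Examples

**A Small Matrix** For $n=5$, the construction in Theorem 3(b) is
$$M=\begin{pmatrix}1&1&1&0&0\\1&1+\delta&1&0&0\\0&0&0&1&1\\0&\delta/2&0&1&1+\delta\\0&0&\delta/2&1&1\end{pmatrix},\qquad\kappa(M)=O(\delta^{-1}).$$
All row and column norms are already comparable. However, two unit rows cannot supply the mass of three unit columns, so equilibration must amplify the entries $\delta/2$. These entries connect two nearly singular blocks. Once they have order one, the inverse contains the product of two factors $1/\delta$, and the condition number has order $\delta^{-2}$.

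**A Matrix of Transformer Width** Take $\gamma=1/2$, $b=32$ and $\ell=128$ in the proof of Theorem 4. This gives a $4096\times4096$ matrix with $\kappa(M)\le3$. By (10),
$$\kappa(\mathrm{reg}_\infty(M;2))\ge2^{-1/2}(31/8)^{127/4}>10^{18}.$$
In contrast, the row norms of $M$ differ by a factor of at most $3$, so a single row normalization gives condition number at most $9$.

## 6 Conclusion

We determined the worst-case effect of two-sided equilibration on the condition number. The linear guarantee for one normalization becomes a power law with exponent $\frac12\lceil2n/3\rceil$, and for most rectangular shapes it disappears. This gives a worst-case reason to prefer REG's default of a single normalization to running its generalized loop to convergence.

## Limitations

Our results concern the extreme singular values of worst-case matrices. We ran no training experiments, and we do not claim that this effect caused the behavior observed by Liu et al. The exponent in Theorem 3 is exact, but the bases in its two bounds differ by a polynomial in $n$. Theorem 5 leaves a factor $\sqrt{\log n}$ in the exponent. Theorems 4 and 5 are proved only for $p=2$.

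## A Additional Proofs

We write $\|\cdot\|_{\max}$ for the largest absolute entry, $B[I,J]$ for a submatrix, and $S$ for the lower shift matrix, with $S_{k+1,k}=1$. For positive vectors $x,y$, we put $X=\mathrm{diag}(x)$ and $Y=\mathrm{diag}(y)$.

For every doubly stochastic $P$, row set $I$ and column set $J$, subtracting the column sums over $J$ from the row sums over $I$ gives
$$\sum_{I\times J^c}P_{ij}-\sum_{I^c\times J}P_{ij}=|I|-|J|.\tag{1}$$

### Proof of Theorem 3(a)

Let $A=\mathrm{reg}_\infty(M;p)$ and fix $K>\kappa^*(M)\ge1$. The matrix $(|A_{ij}|^p)$ is doubly stochastic, so $|A_{ij}|\le1$.

**Step 1. A Scaling of Minimal Spread.** In the spirit of Bauer (1963), we work with entrywise bounds. Call a pair of positive vectors $(x,y)$ *feasible* if, for all $i,j$,
$$|A_{ij}|\le x_i/y_j,\qquad|(A^{-1})_{ji}|\le Ky_j/x_i.\tag{2}$$

Feasible pairs exist. Choose $\beta>1$ with $K/\beta^2>\kappa^*(M)$. For large $t$, the matrix $A_t=\mathrm{reg}_t(M;p)$ satisfies $|A|\le\beta|A_t|$ and $|A^{-1}|\le\beta|A_t^{-1}|$ entrywise. Since $A_t$ is a scaling of $M$, some $X^{-1}A_tY$ has spectral norm $1/\beta$ and an inverse of spectral norm at most $K/\beta$. This gives (2).

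Choose a feasible pair that minimizes the ratio of the largest to the smallest of its $2n$ entries. A minimizer exists by compactness, after normalizing the smallest entry to $1$. Permute rows and columns so that $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$. Put $B=X^{-1}AY$ and $G=B^{-1}$, so that $\|G\|_{\max}\le K$.

Let $s$ be at least the smallest of the $2n$ entries and less than the largest. We claim that there is a *tight pair at $s$*, meaning indices $(i,j)$ with
$$x_i\le s<y_j,\qquad|G_{ji}|=K.$$
Otherwise, divide all entries of $x$ and $y$ that exceed $s$ by $1+\epsilon$. For small $\epsilon$, the constraints (2) still hold:

- If $x_i$ and $y_j$ lie on the same side of $s$, nothing changes.
- If $y_j\le s<x_i$, the ratio $x_i/y_j$ stays above $1\ge|A_{ij}|$, and the second constraint is relaxed.
- If $x_i\le s<y_j$, the first constraint is relaxed, and the second had slack.

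This contradicts minimality.

**Step 2. Three Basic Estimates.** Rows $1,\ldots,k$ of $(|A_{ij}|^p)$ have total mass $k$, while columns $1,\ldots,k-1$ have total mass $k-1$. So for each $k$,
$$|A_{ij}|\ge n^{-2}\ \text{ for some } i\le k\le j,\qquad\text{and hence}\qquad y_k\le n^2x_k.\tag{3}$$

For $k<n$, let $g_k=\min\{1,x_k/y_{k+1}\}$. By (2), and by (1) with $I=J=\{1,\ldots,k\}$,
$$|A_{ij}|\le g_k\quad(i\le k<j),\qquad|A_{ij}|\le n^2g_k\quad(j\le k<i).\tag{4}$$
By (3), we also have $g_k\ge n^{-4}$ whenever $y_{k+1}\le n^2y_k$ or $x_{k+1}\le n^2x_k$.

Finally, if $\|E\|_{\max}\le1/(4n^2K)$, then $\|G(EG)^r\|_{\max}\le4^{-r}K$. The Neumann series shows that $B-E$ is invertible and
$$\|(B-E)^{-1}-G\|_{\max}\le K/3.\tag{5}$$

**Step 3. Crossing One Index.** We show that, for $1\le k\le n-1$,
$$x_{k+1}\le4n^4K\,g_k\,y_k.\tag{6}$$
If $x_{k+1}\le y_k$, then $x_{k+1}\le n^2x_k$, so $g_k\ge n^{-4}$ and (6) holds.

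Otherwise, a tight pair $(i,j)$ at $s=y_k$ has $i\le k<j$. Suppose that (6) fails. By (4), the entries of $B$ in rows $>k$ and columns $\le k$ have absolute value at most
$$n^2g_ky_k/x_{k+1}<1/(4n^2K).$$
Setting them to zero gives a block upper triangular matrix, whose inverse vanishes at $(j,i)$. Since $|G_{ji}|=K$, this contradicts (5).

**Step 4. Crossing Two Indices.** The key point is that a second index costs no further power of $K$. With $g=\min\{g_k,g_{k+1}\}$, we show that, for $1\le k\le n-2$,
$$x_{k+2}\le4n^{10}K\,g\,y_k.\tag{7}$$
If $y_{k+1}\le n^2y_k$, this follows from (6) at $k+1$ and $g_k\ge n^{-4}$. If $x_{k+2}\le n^2x_{k+1}$, it follows from (6) at $k$ and $g_{k+1}\ge n^{-4}$. So assume that
$$y_{k+1}>n^2y_k,\qquad x_{k+2}>n^2x_{k+1},\tag{8}$$
and suppose that (7) fails. By (3) and (8), we have $y_k<x_{k+1}$ and $y_{k+1}<x_{k+2}$.

Let $R=\{1,\ldots,k+1\}$ be a set of rows and $C=\{1,\ldots,k\}$ a set of columns. Take a tight pair $(i_0,j_1)$ at $s=y_k$. Take another, $(i_1,j_0)$, at the largest of the $2n$ entries that is less than $x_{k+2}$. Then
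$$i_0,i_1\in R,\qquad j_0,j_1\in C^c,\qquad x_{i_0}\le y_k,\qquad y_{j_0}\ge x_{k+2}.$$

By (4), $\|B[R^c,C]\|_{\max}\le n^2gy_k/x_{k+2}<1/(4n^2K)$. Let $\tilde B$ be $B$ with this block set to zero, and let $\tilde G=\tilde B^{-1}$. By (5), $\|\tilde G\|_{\max}\le4K/3$, and both $|\tilde G_{j_1i_0}|$ and $|\tilde G_{j_0i_1}|$ are at least $2K/3$.

We have $\tilde G[C^c,R]\,\tilde B[R,C]=0$, and the $(k+1)\times k$ matrix $\tilde B[R,C]$ has rank $k$. Hence $\tilde G[C^c,R]$ has rank at most one, which is a case of the nullity theorem (Fiedler and Markham, 1986). It follows that $\tilde G_{j_0i_0}\tilde G_{j_1i_1}=\tilde G_{j_0i_1}\tilde G_{j_1i_0}$, and so $|\tilde G_{j_0i_0}|\ge K/3$.

Define
$$H=\tilde G-\tilde G_{:,i_0}\tilde G_{j_0,:}\big/\tilde G_{j_0i_0}.$$
Then $\|H\|_{\max}\le7K$ and $H[C^c,R]=0$. Moreover, $\tilde BH$ agrees with the identity outside row $i_0$, and $H\tilde B$ agrees with the identity outside column $j_0$.

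By (3) at $k+1$, choose $i\in R$ and $j\in C^c$ with $|A_{ij}|\ge n^{-2}$. By (2) and (8),
$$|A_{i_0j}|\le y_k/y_{k+1}<n^{-2},\qquad|A_{ij_0}|\le x_{k+1}/x_{k+2}<n^{-2}.$$
So $i\ne i_0$ and $j\ne j_0$. Row $i$ of $\tilde BH$ and column $j$ of $H\tilde B$ therefore give
$$B[i,C]\,H[C,R^c]+B[i,C^c]\,H[C^c,R^c]=0,\qquad H[C^c,R^c]\,B[R^c,j]=e_j.$$
Multiplying the first identity on the right by $B[R^c,j]$, we obtain
$$B_{ij}=-B[i,C]\,H[C,R^c]\,B[R^c,j].$$
Put $a_1=\|A[i,C]\|_{\max}$ and $a_2=\|A[R^c,j]\|_{\max}$. Substituting $B=X^{-1}AY$ and cancelling $y_j/x_i$ yields
$$n^{-2}\le|A_{ij}|\le7n^2K\,a_1a_2\,y_k/x_{k+2}.$$

We have $a_1\le n^2g_k$. If $i=k+1$, this is the second bound in (4). If $i\le k$, the first bound in (4) gives $g_k\ge|A_{ij}|\ge n^{-2}$, which suffices because $a_1\le1$. In the same way, the cases $j=k+1$ and $j\ge k+2$ give $a_2\le n^2g_{k+1}$.

Since $a_1,a_2\le1$, we get $a_1a_2\le n^2g$. Hence $x_{k+2}\le7n^6Kgy_k$, contradicting the failure of (7).

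**Step 5. Combining the Two Inequalities.** Put $z_k=x_ky_k$ and $\Lambda=4n^{10}K$. Recall that $g_ky_{k+1}\le x_k$. By (6),
$$z_{k+1}\le\Lambda\,y_kg_ky_{k+1}\le\Lambda z_k.$$
Applying (7) at $k+1$ and then at $k$ gives
$$z_{k+3}\le\Lambda\,y_{k+1}g_{k+2}y_{k+3}\le\Lambda\,y_{k+1}x_{k+2}\le\Lambda^2y_kg_ky_{k+1}\le\Lambda^2z_k.$$
For $n\ge3$, write $n-3=3q+r$ with $r\in\{0,1,2\}$. Then
$$z_{n-1}/z_2\le\Lambda^{2q+r}=\Lambda^{2\nu_n-2}.$$
By (3), $y_{n-1}/x_2\le n^2\sqrt{z_{n-1}/z_2}\le n^2\Lambda^{\nu_n-1}$. For $n=2$, the same final bound follows from $y_1\le y_2\le n^2x_2$.

**Step 6. The Remaining Row and Column.** By (2) and Step 5,
$$|(A^{-1})_{ji}|\le T:=n^2K\Lambda^{\nu_n-1}\qquad(i\ge2,\ j\le n-1).$$
Choose $l$ with $|A_{1l}|\ge1/n$. For $j\le n-1$, the $(j,l)$ entry of $A^{-1}A=I$ gives
$$|(A^{-1})_{j1}|\le n\big(1+(n-1)T\big)\le n^2T.$$
Next choose $l'$ with $|A_{l'n}|\ge1/n$. Row $l'$ of $AA^{-1}=I$ gives, in the same way, $|(A^{-1})_{ni}|\le n^4T$ for all $i$. Therefore
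$$\kappa(A)\le n^2\|A\|_{\max}\|A^{-1}\|_{\max}\le n^6T\le\Lambda^{\nu_n}.$$
Letting $K\downarrow\kappa^*(M)$ finishes the proof. ∎

### Proof of Theorem 3(b)

We take $c=20^{-12}/216$. If $K<864$, the identity matrix works. Otherwise, put $\delta=216/K\le1/4$.

It suffices to treat $n=3\ell-1$ and $n=3\ell+1$ with $\ell\ge1$. Indeed, $\nu_{3\ell}=\nu_{3\ell-1}$, and we can append a $1\times1$ diagonal block equal to $\sigma_{\max}(M)$.

**Step 1. An Ill-Conditioned Matrix.** For $n=3\ell-1$, index rows and columns by pairs $(a,r)$, with *level* $a\in\{1,\ldots,\ell\}$ and *type* $r\in\{0,1,2\}$. Omit row $(1,2)$ and column $(\ell,2)$. Let $F$ have the nonzero entries
$$F_{(a,0),(a,0)}=1,\qquad F_{(a,1),(a,1)}=\delta,\qquad F_{(a+1,1),(a,1)}=F_{(a+1,2),(a,2)}=1\quad(a<\ell).$$
We call the last two kinds of entries *links*.

For $n=3\ell+1$, add a level $\ell+1$ with rows and columns of types $0$ and $1$. Give it diagonal entries $1$ and $\delta$ as above, and set
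$$F_{(\ell+1,1),(\ell,1)}=F_{(\ell,0),(\ell+1,0)}=\sqrt\delta.$$

In both cases, $F$ is a direct sum over types. Its type-1 part is bidiagonal, and the inverse of that part has a corner entry of absolute value $\delta^{-\ell}$ or $\delta^{-\ell-1/2}$, respectively. Thus $\kappa(F)\ge\delta^{-\nu_n}$.

Let $L$ add row $(a,0)$ to the other rows of level $a$, for every $a$, and let $L'$ do the same for columns. Both have condition number at most $(1+\sqrt2)^2<6$. So $\hat A=LFL'$ satisfies
$$\kappa(\hat A)\ge\delta^{-\nu_n}/36.$$

Within each level, all entries of $\hat A$ equal $1$, except for one entry $1+\delta$. The links are unchanged. If $n=3\ell+1$, the value $\sqrt\delta$ appears at $((\ell+1,1),(\ell,1))$ and throughout the block with rows in level $\ell$ and columns in level $\ell+1$. All other entries vanish. In particular, the bipartite support graph of $\hat A$ is connected.

**Step 2. A Well-Conditioned Scaling.** Let $w_1=1$ and $w_{a+1}=w_a\delta/2$ for $a<\ell$. If level $\ell+1$ is present, let $w_{\ell+1}=w_\ell\sqrt\delta/2$. Obtain $M$ from $\hat A$ by multiplying the rows of level $a$ by $w_a$ and dividing the columns of level $a$ by $w_a$.

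These scalings commute with $L$ and $L'$. So $M=LF'L'$, where the three parts of $F'$ are:

- type 0: the identity, with one extra off-diagonal entry $2$ if $n=3\ell+1$;
- type 1: $\delta(I+S/2)$;
- type 2: $(\delta/2)I$.

All singular values of $F'$ lie in $[\delta/2,3]$. Hence $\kappa(M)\le216/\delta=K$.

**Step 3. Comparison with a Doubly Stochastic Matrix.** We construct a doubly stochastic $P$ with
$$P_{ij}^{1/p}\le\hat A_{ij}\le20\,P_{ij}^{1/p}\qquad\text{for all }i,j.$$

For $n=3\ell-1$, give each link weight $1/2$. In each level, the remaining row sums form a vector $u$ and the remaining column sums form a vector $v$. Each is $(1,1)$ or $(1,\frac12,\frac12)$. Fill the level with $uv^\top/2$, whose entries are at least $1/8$. The resulting matrix $P_0$ has the required property.

For $n=3\ell+1$, let $P_1$ be the direct sum of $P_0$ and the $2\times2$ matrix with all entries $1/2$. Fix a row $i$ of level $\ell$ and a column $j$ of level $\ell+1$. By Birkhoff's theorem applied to each summand, the support of $P_1$ contains a perfect matching through $(i,(\ell,1))$ and $((\ell+1,1),j)$. Exchange the columns of these two entries. This gives a perfect matching in the support of $\hat A$ through $(i,j)$ and $((\ell+1,1),(\ell,1))$.

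Let $P_2$ be the average of these permutation matrices over the at most six choices of $(i,j)$. Put
$$P=(1-\theta)P_1+\theta P_2,\qquad\theta=\delta^{p/2}\le1/2.$$
Then $P_{ij}\in[1/16,1]$ where $\hat A_{ij}\in[1,5/4]$, and $P_{ij}\in[\theta/6,\theta]$ where $\hat A_{ij}=\sqrt\delta$. This gives the required bounds.

**Step 4. The Limit Is a Bounded Scaling of $\hat A$.** By Step 3 and Theorem 2(b), $A=\mathrm{reg}_\infty(M;p)$ has the form $X\hat AY^{-1}$. Sort the $2n$ numbers $x_i,y_j$ together. Suppose that two consecutive ones have ratio greater than $20$, and let $I$ and $J$ be the rows and columns below this gap.

On the support of $P$, we then have $A_{ij}^p<P_{ij}$ in $I\times J^c$ and $A_{ij}^p>P_{ij}$ in $I^c\times J$. By connectedness, at least one such entry exists. But $P$ and $(A_{ij}^p)$ both satisfy (1), which is a contradiction.

Hence $\kappa(X),\kappa(Y)\le20^{2n-1}$. Since $n\le3\nu_n$,
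$$\kappa(A)\ge20^{-(4n-2)}\kappa(\hat A)\ge20^{-4n}\delta^{-\nu_n}\ge(cK)^{\nu_n}.\qquad∎$$

### Proof of Theorem 4

**Step 1. The Upper Bound.** Rescale $M$ so that $\|M\|_F^2=n$. The numbers $\log\sigma_i^2$ lie in an interval of length at most $2\eta$. Hoeffding's lemma gives
$$0=\log\Big(\frac1n\sum_i\sigma_i^2\Big)\le\frac1n\sum_i\log\sigma_i^2+\frac{\eta^2}2.$$
So $|\det M|\ge e^{-n\eta^2/4}$. By Section 3.2, the same bound holds for $A=\mathrm{reg}_\infty(M;2)$. Since $\|A\|_F^2=n$, the claim follows from the inequality of Guggenheimer, Edelman and Johnson (1995):
$$\kappa(A)\le\frac2{|\det A|}\Big(\frac{\|A\|_F}{\sqrt n}\Big)^n.$$

**Step 2. A Block Construction.** Let $b,\ell\ge2$ and $0<\gamma<1$. Let $\Pi$ be the $b\times b$ matrix with all entries $1/b$. For $U=I+\gamma S$ and an invertible $V$, both $\ell\times\ell$, put
$$M=U\otimes(I-\Pi)+V\otimes\Pi.$$
This matrix is orthogonally similar to the direct sum of $V$ and $b-1$ copies of $U$. The copies of $U$ will determine the scaling, and that scaling will damage $V$.

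Every row and column of the $(a,a')$ block of $M$ has squared norm
$$N_{aa'}=(1-1/b)\,U_{aa'}^2+V_{aa'}^2/b.$$
By induction, $\mathrm{reg}_t(M;2)$ has the form $A=(X\otimes I)M(Y\otimes I)^{-1}$, where $Q_{aa'}=N_{aa'}x_a^2/y_{a'}^2$ is the result of $t$ passes on $N$.

Consider any matrix $A$ of this form with unit columns. It satisfies $\|A\|_2\ge1$ and has $XVY^{-1}$ as an orthogonal direct summand. Thus $\kappa(A)\ge|(V^{-1})_{1\ell}|\,y_1/x_\ell$. With $z_a=x_ay_a$, we have
$$\frac{y_1}{x_\ell}=\Big(\frac{z_1}{z_\ell}\cdot\frac{y_1y_\ell}{x_1x_\ell}\Big)^{1/2},\qquad\frac{Q_{k,k+1}}{Q_{k+1,k}}=\frac{N_{k,k+1}}{N_{k+1,k}}\Big(\frac{z_k}{z_{k+1}}\Big)^2.$$
Also $y_a/x_a\ge N_{aa}^{1/2}$, because $Q_{aa}\le1$. Consequently, if $Q_{k,k+1}\ge\theta Q_{k+1,k}$ for some $\theta>0$ and all $k$, then
$$\kappa(A)\ge|(V^{-1})_{1\ell}|\,(N_{11}N_{\ell\ell})^{1/4}\prod_{k=1}^{\ell-1}\Big(\frac{\theta N_{k+1,k}}{N_{k,k+1}}\Big)^{1/4}.\tag{9}$$

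**Step 3. The Choice of $V$.** Set $v_1=e_1$ and $v_{k+1}=(v_k+e_{k+1})/\sqrt2$. Let row $k<\ell$ of $V$ be $(v_k-e_{k+1})^\top/\sqrt2$, and let row $\ell$ be $v_\ell^\top$. Then $V$ is orthogonal and vanishes above its superdiagonal. Also $V_{k,k+1}^2=1/2$ and $(V^{-1})_{1\ell}=2^{-(\ell-1)/2}$. In particular, $\kappa(M)\le(1+\gamma)/(1-\gamma)$.

The three central diagonals of $N$ are positive. Each positive entry below the diagonal closes a cycle with superdiagonal entries, and diagonal entries complete this cycle to a perfect matching. So Theorem 2(b) applies, and the limit has the form in Step 2 with $Q$ doubly stochastic.

The only nonzero entry of $Q$ in rows $\le k$ and columns $>k$ is $Q_{k,k+1}$. Hence (1) gives $Q_{k,k+1}\ge Q_{k+1,k}$. Since $N_{aa}\ge1/2$ and $N_{k+1,k}/N_{k,k+1}\ge2(b-1)\gamma^2$, inequality (9) yields
$$\kappa(\mathrm{reg}_\infty(M;2))\ge2^{-1/2}\Big(\frac{(b-1)\gamma^2}2\Big)^{(\ell-1)/4}.\tag{10}$$

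Take $\gamma=\eta/3$, $b=\lceil32/\gamma^2\rceil+1\le290/\eta^2$ and $\ell=\lfloor n/b\rfloor$. Pad $M$ with an identity block to size $n$. Then $\kappa(M)\le1+\eta$, and the limit has condition number at least
$$2^{\ell-3/2}\ge2^{n\eta^2/290-5/2}\ge\tfrac16e^{n\eta^2/420}.$$
If $\ell\le1$, this bound is below $1$ and holds trivially. ∎

### Proof of Theorem 5(a)

We use an exponential moment of the logarithmic scale factors, by analogy with the method of Davies (1987) for heat kernels.

Normalize $\sigma_{\min}(M)=1$, and put $K=\kappa(M)$ and $N=(M_{ij}^2)$. All row and column sums of $N$ are at most $K^2$. Elsner and Friedland (1995) proved that every square matrix satisfies $M_{ij}^2\ge\sigma_{\min}(M)^2P_{ij}$ for some doubly stochastic $P$. Here this gives $N\ge P$ entrywise.

After $t$ passes, the squared entries are $u^t_iN_{ij}/v^t_j$, where $v^0=\mathbf 1$ and
$$u_i^{t+1}=\Big(\sum_jN_{ij}/v_j^t\Big)^{-1},\qquad v_j^{t+1}=\sum_iN_{ij}u_i^{t+1}.$$

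**Step 1. Growth in One Pass.** Fix $0<\lambda\le1$, and write $u=u^{t+1}$ and $v=v^t$. By $N\ge P$ and Jensen's inequality,
$$\sum_iu_i^\lambda\le\sum_i\Big(\sum_jP_{ij}/v_j\Big)^{-\lambda}\le\sum_jv_j^\lambda.$$
The matrix $Q_{ij}=u_iN_{ij}/v_j$ has row sums $1$ and column sums $c_j=v_j^{t+1}/v_j$. By Hölder's inequality in each row,
$$\sum_jc_jv_j^\lambda=\sum_iu_i^\lambda\sum_jQ_{ij}^{1-\lambda}N_{ij}^\lambda\le K^{2\lambda}\sum_jv_j^\lambda.$$
A second application of Hölder's inequality gives
$$\sum_j(v_j^{t+1})^\lambda=\sum_jc_j^\lambda v_j^\lambda\le\Big(\sum_jc_jv_j^\lambda\Big)^\lambda\Big(\sum_jv_j^\lambda\Big)^{1-\lambda}\le K^{2\lambda^2}\sum_jv_j^\lambda.$$

**Step 2. Optimizing the Moment.** Iterating Step 1 gives $\max_jv_j^t\le n^{1/\lambda}K^{2\lambda t}$. The vectors $1/u^t$ obey the same recursion as $v^t$, with $N^\top$ in place of $N$, and $1/u_i^1\le K^2$. So $\max_i1/u_i^t\le K^2n^{1/\lambda}K^{2\lambda t}$.

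The matrix $\mathrm{reg}_t(M;2)$ has spectral norm at most $\sqrt n$. Its inverse has spectral norm at most $\max_{i,j}(v_j^t/u_i^t)^{1/2}$. Therefore
$$\kappa(\mathrm{reg}_t(M;2))\le\sqrt n\,K\,n^{1/\lambda}K^{2\lambda t}.$$
If $2t\log K\ge\log n$, take $\lambda=\sqrt{\log n/(2t\log K)}$. Otherwise take $\lambda=1$, and use $2t\log K\le\sqrt{2t\log n\log K}$. Both choices give the stated bound. ∎

### Proof of Theorem 5(b)

Use the block construction from the proof of Theorem 4, with
$$\gamma=\eta/3,\qquad b=\lceil32/\gamma^4\rceil+1,\qquad V=I+\gamma S^\top.$$
Then $\kappa(M)\le1+\eta$ and $|(V^{-1})_{1\ell}|=\gamma^{\ell-1}$. The matrix $N$ is tridiagonal, with $N_{kk}=1$, $N_{k,k+1}=\gamma^2/b$ and $N_{k+1,k}=(b-1)\gamma^2/b$. Put
$$\omega=(N_{k,k+1}N_{k+1,k})^{1/2}\le1/9.$$

**Step 1. The Error after $t$ Passes.** This is the standard potential argument (Altschuler, Weed and Rigollet, 2017). After $s\ge1$ half-passes, one marginal of the current matrix $Q$ equals $\mathbf 1$. Let $d_s$ be the $\ell_1$-distance of the other marginal from $\mathbf 1$. The next half-pass changes $Q$ by $d_s$ in entrywise $\ell_1$-norm, so $d_{s+1}\le d_s$.

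The potential $\sum_a\log Q_{aa}$ is at most $0$. After the first half-pass it is at least $-\ell\gamma^2$, since the row sums of $N$ are at most $1+\gamma^2$. By Pinsker's inequality, half-pass $s+1$ increases it by at least $d_s^2/(2\ell)$. Summing over $s\le2t$ gives
$$d_{2t}\le\ell\gamma/\sqrt t.$$

**Step 2. Approximate Equilibration Suffices.** Take
$$\ell=\big\lfloor\min\{n/b,\ \omega\sqrt t/(4\gamma)\}\big\rfloor,$$
and first assume $\ell\ge2$. After $t$ passes, the columns of $Q$ sum to $1$. Comparing the first $k$ row sums with the first $k$ column sums gives
$$|Q_{k,k+1}-Q_{k+1,k}|\le d_{2t}\le\omega/4.$$
Since $Q$ is a scaling of $N$,
$$Q_{k,k+1}Q_{k+1,k}=\omega^2Q_{kk}Q_{k+1,k+1}\le\omega^2.$$
Hence every off-diagonal entry is at most $5\omega/4<1/4$, and every diagonal entry is at least $1/2$. The same product identity now shows that the larger of $Q_{k,k+1}$ and $Q_{k+1,k}$ is at least $\omega/2$. So the smaller is at least half the larger.

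Inequality (9) with $\theta=1/2$ gives
$$\kappa(\mathrm{reg}_t(M;2))\ge\gamma^{\ell-1}\Big(\frac{b-1}2\Big)^{(\ell-1)/4}\ge2^{\ell-1}.$$
Pad $M$ with an identity block to size $n$. If $\ell\le1$, the identity matrix satisfies the bound $2^{\ell-1}$. The theorem follows with $c_\eta=(\log2)\min\{1/b,\ \omega/(4\gamma)\}$. ∎
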